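\documentclass[a4paper,12pt,abstract=true]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\numberwithin{equation}{section}

\begin{document}

\title{Decoupling and a Kolmogorov-Chentsov type theorem for sums of independent Banach-valued processes, with applications to central limit theorems}
\author{Claude}
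\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study sums of independent centered processes with values in a separable Banach space $\cX$. The index space is compact with polynomial covering numbers, and the summands satisfy the Kolmogorov-Chentsov condition with an exponent $p\ge2$ and with constants whose squares have bounded sum. Suppose that $\cX$ has the decoupling property for tangent martingales, as UMD spaces and $L^1$ do. We bound the expected modulus of continuity of the sum by a multiple of its modulus of continuity in mean, plus a power term. Hence the sums are uniformly tight in path space if and only if the family of all their one-point marginals is uniformly tight. Either statement, required for $\ell^1(\cX)$-valued processes, characterizes the decoupling property. For i.i.d.\ summands with square integrable sup-norm we obtain necessary and sufficient conditions for the central limit theorem in decoupling spaces and, if $p>2$, in every separable Banach space. Uniform tightness of the marginals does not suffice in a certain space of cotype~2. We also determine the concave moduli of continuity in mean which lift the central limit theorem from marginals to paths in all separable Banach spaces. The threshold is of order $1/\log^*(1/\delta)$.

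\smallskip
\emph{Keywords}: Kolmogorov-Chentsov type theorems, decoupling, uniform tightness, Banach-valued central limit theorems, cotype.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

Throughout, $(\Theta,d_\Theta)$ is a compact metric space of diameter $\Delta(\Theta)>0$. We write $N(\Theta,d_\Theta,\eta)$ for the least number of closed balls of radius $\eta$ that cover it, and we always assume that there are $C,t>0$ with
\begin{equation}\label{entropy}
N(\Theta,d_\Theta,\eta)\le C\eta^{-t}\quad\text{for }\eta\in\,]0,\Delta(\Theta)].
\end{equation}
Let $(\cX,\|\cdot\|)$ be a real separable Banach space. A \emph{process} is a Bochner-integrable random element of the space $\cC(\Theta,\cX)$ of continuous mappings, which carries the sup-norm $\|\cdot\|_\infty$. For $f\in\cC(\Theta,\cX)$ put
$$
w(f,\delta)=\sup_{d_\Theta(\theta,\vartheta)\le\delta}\|f(\theta)-f(\vartheta)\|,\qquad
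[f]_\alpha=\sup_{\theta\ne\vartheta}\frac{\|f(\theta)-f(\vartheta)\|}{d_\Theta(\theta,\vartheta)^\alpha}.
$$
We fix $p\ge2$ and $q>t$ and consider processes $X$ satisfying the Kolmogorov-Chentsov condition
\begin{equation}\label{KC}
\EE\|X(\theta)-X(\vartheta)\|^p\le M^p\,d_\Theta(\theta,\vartheta)^q\quad\text{for }\theta,\vartheta\in\Theta.
\end{equation}
Kr\"atschmer and Urusov \cite[Theorem~1.1]{KU} proved that then
\begin{equation}\label{KU}
\EE\,[X]_\alpha^p\le\overline L M^p\quad\text{for }\alpha\in\,]0,(q-t)/p[,
\end{equation}
where $\overline L$ depends only on $\Delta(\Theta),C,t,p,q,\alpha$.

The geometry of $\cX$ plays no role in \eqref{KU}. It enters in limit theorems, because \eqref{KC} passes to normalized sums when $\cX$ has type~2, but not in general. We ask what can take the place of \eqref{KC} for sums, and in which spaces a limit theorem for the marginals lifts to the paths.

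The answer involves a notion from martingale theory. Let $\xi_1,\dots,\xi_J$ be independent random elements of Polish spaces, and let $(\xi_k')$ be an independent copy of $(\xi_k)$. The space $\cX$ has the \emph{decoupling property} if there is a constant $D$, depending only on $\cX$, such that
\begin{equation}\label{dec}
\EE\Big\|\sum_{k=1}^Jh_k(\xi_1,\dots,\xi_{k-1},\xi_k)\Big\|\le D\,\EE\Big\|\sum_{k=1}^Jh_k(\xi_1,\dots,\xi_{k-1},\xi_k')\Big\|
\end{equation}
whenever the $h_k$ are $\cX$-valued, integrable and centered in their last variable. By the representation theorem of \cite{MS} and by \cite[Theorem~10]{CV}, this is the decoupling property for tangent martingale differences studied by Cox and Veraar. All UMD spaces have it, and so do $L^1$-spaces \cite[Proposition~2 and Theorem~14]{CV}. Summing \eqref{dec} over coordinates shows that it passes from $\cX$ to $\ell^1(\cX)$.

\begin{theorem}\label{main}
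(i) Let $\cX$ have the decoupling property, and let $\beta\in\,]0,(q-t)/p[$. There is a constant $L$, depending only on $\cX,\Delta(\Theta),C,t,p,q,\beta$, with the following property. If $X_1,\dots,X_n$ are independent centered processes satisfying \eqref{KC} with constants $M_1,\dots,M_n$, and $S=\sum_iX_i$, then for all $\delta>0$
\begin{equation}\label{mainineq}
\EE\,w(S,\delta)\le L\bigg(\sup_{d_\Theta(\theta,\vartheta)\le\delta}\EE\|S(\theta)-S(\vartheta)\|+\delta^\beta\Big(\sum_{i=1}^nM_i^2\Big)^{1/2}\bigg).
\end{equation}
(ii) Let $\cX$ lack the decoupling property. Then for each $n\in\NN$ there are finitely many independent centered $\ell^1(\cX)$-valued processes $X_{ni}$ on $[0,1]$, whose paths are Lipschitz with deterministic constants $M_{ni}$, such that $S_n=\sum_iX_{ni}$ satisfies
$$
\sum_iM_{ni}^2\to0,\qquad\sup_\theta\EE\|S_n(\theta)\|\to0,\qquad\PP(\|S_n\|_\infty\ge n)\ge1/2.
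$$
\end{theorem}

The supremum on the right of \eqref{mainineq} is obviously a lower bound for the left-hand side. Thus supremum and expectation may be interchanged, up to a constant factor and a power of $\delta$. In contrast to the usual chaining bounds there is no sum over scales, so no rate of continuity in mean is needed.

\begin{remark}
In a space of type~2 the sum $S$ satisfies \eqref{KC}, and \eqref{mainineq} follows from \eqref{KU}. Some spaces of type~2 lack the decoupling property: the two properties together give martingale type~2 and hence reflexivity, whereas type~2 alone does not \cite{James}. So $\ell^1(\cX)$ cannot be replaced by $\cX$ in part~(ii).
\end{remark}

By an \emph{array} we mean a family $(X_{ni})_{n\in\NN,\,i\le k_n}$ of centered processes, independent for each fixed $n$, which satisfy \eqref{KC} with constants $M_{ni}$ such that $\sup_n\sum_iM_{ni}^2<\infty$. For its row sums $S_n$ we consider the condition
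\begin{equation}\label{T}
\{S_n(\theta)\mid n\in\NN,\ \theta\in\Theta\}\text{ is uniformly tight in }\cX,\tag{T}
\end{equation}
and the modulus of continuity in mean
$$
\omega(\delta)=\sup_{n}\ \sup_{d_\Theta(\theta,\vartheta)\le\delta}\EE\|S_n(\theta)-S_n(\vartheta)\|.
$$

\begin{corollary}\label{tight}
If $\cX$ has the decoupling property, then the row sums of an array are uniformly tight in $\cC(\Theta,\cX)$ if and only if \eqref{T} holds. Conversely, if this equivalence holds for all $\ell^1(\cX)$-valued arrays on $[0,1]$ with $q=p$, then $\cX$ has the decoupling property.
\end{corollary}

In the next two theorems $X$ is a centered process satisfying \eqref{KC} and $\EE\|X\|_\infty^2<\infty$, and $S_n=n^{-1/2}\sum_{i\le n}X_i$ with independent copies $X_i$ of $X$. We say that $X$ \emph{satisfies the CLT} if $(S_n)$ converges weakly in $\cC(\Theta,\cX)$ to a centered Gaussian element. This is equivalent to uniform tightness of $(S_n)$ \cite[Proposition~5.1]{KU}. We call $X$ \emph{pre-gaussian} if some centered Gaussian element of $\cC(\Theta,\cX)$ has the same covariance.

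\begin{theorem}\label{CLT}
(i) If $\cX$ has the decoupling property, then $X$ satisfies the CLT if and only if \eqref{T} holds.

(ii) If $p>2$ and $\cX$ is arbitrary, then $X$ satisfies the CLT if and only if \eqref{T} holds and $X$ is pre-gaussian.

(iii) There are a Banach lattice $\cX$ of cotype~2 and a bounded centered $\cX$-valued process on $[0,1]$ with $1$-Lipschitz paths which satisfies \eqref{T} but not the CLT.
\end{theorem}

Condition \eqref{T} amounts to uniform tightness of $(S_n(\theta))_n$ for each $\theta$, together with $\omega(0+)=0$ (Lemma~\ref{marg}). In an arbitrary space we can say exactly how fast $\omega$ has to decay. Put $T_0=1$ and $T_{j+1}=2^{T_j}$.

\begin{theorem}\label{tower}
(i) Let $\cX$ be arbitrary. If $(S_n(\theta))_n$ is uniformly tight for each $\theta\in\Theta$ and $\sum_j\omega(1/T_j)<\infty$, then $X$ satisfies the CLT.

(ii) Let $\psi\colon[0,1]\to[0,\infty[$ be continuous, nondecreasing and concave, with $\psi(0)=0$ and $\sum_j\psi(1/T_j)=\infty$. Then there are a separable Banach space and a bounded centered process $X$ on $[0,1]$, with $1$-Lipschitz paths in this space, such that every $(S_n(\theta))_n$ is uniformly tight and $\omega\le\psi$ on $[0,1]$, but the CLT fails.
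\end{theorem}

With $\log^*x=\min\{j\mid T_j\ge x\}$, a bound $\omega(\delta)=O\big((\log^*(1/\delta))^{-s}\big)$ thus suffices in all spaces exactly when $s>1$.

\medskip
For real-valued processes, central limit theorems under Lipschitz or increment conditions go back to Jain and Marcus \cite{JM} and Hahn \cite{Hahn}. The closest vector-valued results are in \cite[Section~5]{KU}. There the CLT is proved in spaces of type~2, under \eqref{KC} with $p=2$. In other spaces \eqref{KC} is imposed on all the sums $S_n$, which for $p\ge2$ forces $\omega$ to decay like a power. For cotype~2, \cite{KU} gives a criterion for tightness at each fixed $\theta$. Theorem~\ref{CLT} shows that cotype~2 does not allow the passage from marginals to paths, whereas decoupling does. For the main example of \cite{KU} in cotype~2, the spaces $L^r$ with $r\in[1,2]$, we obtain an explicit necessary and sufficient condition.

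One may also regard $S_n$ as an empirical process indexed by the product of $\Theta$ and the dual unit ball. The general criteria of Gin\'e and Zinn \cite{GZ} then involve a supremum over this product inside a probability, while \eqref{T} concerns one point $\theta$ at a time. The proof of Theorem~\ref{CLT}(ii) borrows their idea of splitting off a part controlled by the Gaussian limit. Sufficient conditions for continuity of Banach-valued Gaussian processes were given by Fernique \cite{Fernique}. For subgaussian vectors and Hilbert space norms, an interchange of supremum and expectation up to a chaining functional is due to Krahmer, Mendelson and Rauhut \cite[Theorem~3.5]{KMR}. Their result contains the Hilbert space case of our auxiliary Lemma~\ref{gauss}. Supremum and H\"older bounds for parameter-dependent stochastic integrals can be found in \cite{CvW}.

\medskip
Theorem~\ref{main}(i) rests on a maximal inequality on finite sets. Let $a>0$, and let $(U,d_U)$ be a finite metric space of diameter at most $1$ such that
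\begin{equation}\label{U}
\text{for each $k\ge1$, $U$ is a union of at most $e^{ak}$ sets of diameter at most $4^{-k}$.}
\end{equation}
For $x\in\cX^U$ let $\Lambda(x)$ be the larger of $\max_u\|x(u)\|$ and the Lipschitz constant of $x$.

\begin{lemma}\label{key}
Let $\cX$ have the decoupling property, and assume \eqref{U}. There is a constant $K$, depending only on $\cX$ and $a$, such that all independent centered random elements $Y_1,\dots,Y_n$ of $\cX^U$ satisfy
$$
\EE\max_{u\in U}\Big\|\sum_iY_i(u)\Big\|\le K\bigg(\max_{u\in U}\EE\Big\|\sum_iY_i(u)\Big\|+\Big(\sum_i\EE\,\Lambda(Y_i)^2\Big)^{1/2}\bigg).
$$
\end{lemma}

In the proof we reveal the randomness in decreasing order of its influence on the norm. After each stage the remaining randomness is so concentrated that the next digit of an almost maximizing index can be fixed at little cost. The sum evaluated at this index is then close to a martingale, and \eqref{dec} makes the index independent of the summands.

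Section~\ref{sec:tight} derives Corollary~\ref{tight} and Theorem~\ref{CLT}(i) from Theorem~\ref{main}. Section~\ref{sec:Lr} treats $L^r$-valued processes and Section~\ref{sec:general} arbitrary Banach spaces. Section~\ref{sec:proofs} contains the proofs of Lemma~\ref{key}, Theorem~\ref{main} and Proposition~\ref{gdec}. Below, $(\gamma_i)$ and $(\eps_i)$ denote sequences of independent standard normal variables and random signs, and the constant $K$ may change from line to line.

\section{Tightness for sums of independent processes}\label{sec:tight}

We use three standard facts. First, a sequence $(S_n)$ is uniformly tight in $\cC(\Theta,\cX)$ if each $(S_n(\theta))_n$ is uniformly tight and
\begin{equation}\label{AA}
\lim_{\delta\to0}\limsup_{n\to\infty}\EE\,w(S_n,\delta)=0
\end{equation}
(see \cite[Theorem~A.1]{KU}). Second, the Efron-Stein inequality \cite[Theorem~3.1]{BLM} gives, for independent random elements of a separable Banach space,
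\begin{equation}\label{var}
\operatorname{Var}\Big\|\sum_iY_i\Big\|\le\sum_i\EE\|Y_i\|^2.
\end{equation}
The third is the following \emph{approximation principle}. Suppose that, for every $\eta>0$, all members of a family of random elements are within $L^1$-distance $\eta$ of some uniformly tight family. Then the family is uniformly tight, since its laws are totally bounded in the Prokhorov metric.

\begin{lemma}\label{marg}
For an array in an arbitrary space $\cX$, condition \eqref{T} holds if and only if each $(S_n(\theta))_n$ is uniformly tight and $\omega(\delta)\to0$ as $\delta\to0$.
\end{lemma}

\begin{proof}
Sufficiency follows from the approximation principle, using finite nets of $\Theta$. Conversely, assume \eqref{T}, and let $Z_j=S_{n_j}(\theta_j)-S_{n_j}(\vartheta_j)$ with $d_\Theta(\theta_j,\vartheta_j)\to0$. By \eqref{KC}, the sum $v_j$ of the second moments of the norms of the summands of $Z_j$ tends to $0$. The sequence $(Z_j)$ is uniformly tight, and $\EE\langle y,Z_j\rangle^2\le\|y\|^2v_j$ for all $y\in\cX^*$. Hence $Z_j\to0$ in probability. Since $\operatorname{Var}\|Z_j\|\le v_j$ by \eqref{var}, it follows that $\EE\|Z_j\|\to0$.
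\end{proof}

\begin{proof}[Proof of Corollary~\ref{tight} and Theorem~\ref{CLT}(i)]
If $\mathcal K\subseteq\cC(\Theta,\cX)$ is compact, so is $\{f(\theta)\mid f\in\mathcal K,\ \theta\in\Theta\}$. Thus \eqref{T} is necessary in every Banach space. In a space with the decoupling property, \eqref{T} implies \eqref{AA} by Lemma~\ref{marg} and \eqref{mainineq}. For the converse, the array of Theorem~\ref{main}(ii) satisfies \eqref{T} by the approximation principle (replace all but finitely many rows by $0$), and its row sums are not uniformly tight. Theorem~\ref{CLT}(i) is the case $X_{ni}=X_i/\sqrt n$.
\end{proof}

\section{Example: \texorpdfstring{$L^r$}{Lr}-valued processes}\label{sec:Lr}

Let $\cX=L^r(\nu)$ be separable, with $\nu$ a $\sigma$-finite measure and $r\in[1,2]$. Let $X$ be a centered process satisfying \eqref{KC} and $\EE\|X\|_\infty^2<\infty$. Using jointly measurable versions of the $X(\theta)$, put
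$$
\sigma_\theta(z)=\big(\EE\,X(\theta)(z)^2\big)^{1/2},\qquad I(\theta)=\int\sigma_\theta^r\,d\nu.
$$
It is classical that $X(\theta)$ satisfies the central limit theorem in $L^r(\nu)$ if and only if $I(\theta)<\infty$, and that the Gaussian limit $G(\theta)$ then has $\EE\|G(\theta)\|^r=\EE|\gamma_1|^r\,I(\theta)$ (see \cite[Sections~9.3 and~10.2]{LT} and \cite[Remark~5.1]{KU}).

\begin{proposition}\label{Lr}
$X$ satisfies the CLT in $\cC(\Theta,L^r(\nu))$ if and only if $I$ is finite and continuous on $\Theta$.
\end{proposition}

\begin{proof}
If the CLT holds with limit $G$, then $\theta\mapsto\EE\|G(\theta)\|^r$ is finite and continuous by dominated convergence.

Conversely, let $I$ be finite and continuous. We claim that $\theta\mapsto X(\theta)$ is continuous as a map into $L^r(\nu;L^2(\PP))$. Let $\theta_j\to\theta$. It suffices to prove convergence along a subsequence, so by \eqref{KC} we may assume that $X(\theta_j)\to X(\theta)$ holds $\PP\otimes\nu$-a.e. Fatou's lemma gives $\liminf_j\sigma_{\theta_j}\ge\sigma_\theta$ a.e., whence $\int(\sigma_\theta^r-\sigma_{\theta_j}^r)^+d\nu\to0$. As $I(\theta_j)\to I(\theta)$, we get $\sigma_{\theta_j}^r\to\sigma_\theta^r$ in $L^1(\nu)$, and a.e.\ along a further subsequence. For almost every $z$ the variables $X(\theta_j)(z)$ now converge a.s.\ to $X(\theta)(z)$, with convergence of the $L^2$-norms, so they converge in $L^2(\PP)$. The claim follows by dominated convergence with the $L^1(\nu)$-convergent majorants $2^r(\sigma_{\theta_j}^r+\sigma_\theta^r)$.

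By the theorems of Fubini and Jensen,
$$
\EE\|S_n(\theta)-S_n(\vartheta)\|\le\|X(\theta)-X(\vartheta)\|_{L^r(\nu;L^2(\PP))}.
$$
Since $\Theta$ is compact, $\omega(\delta)\to0$. Now apply Lemma~\ref{marg} and Theorem~\ref{CLT}(i).
\end{proof}

\begin{remark}
For $r<2$, boundedness of $I$ does not imply its continuity. In $\ell^r$ let $Z_k$ be uniformly distributed on the vectors $\pm N_k^{1/2-1/r}e_i$, $i\le N_k$, with $N_k$ so large that $\|Z_k\|\le2^{-k}$. Let $\phi_k$ be the tent function of height $1$ on $[2^{-k},2^{1-k}]$. Then $X=\sum_{k\ge1}\phi_kZ_k$ has $2$-Lipschitz paths, and $I=\sum_k\phi_k^r$ is discontinuous at $0$.
\end{remark}

The case $r=1$ gives a version for random fields of the theorem of del Barrio, Gin\'e and Matr\'an \cite{BGM}.

\begin{corollary}
Let $\zeta$ be a real-valued process satisfying \eqref{KC} and $\EE\|\zeta\|_\infty^2<\infty$. Let $F_\theta$ be the distribution function of $\zeta(\theta)$, and let $F_{n,\theta}$ be its empirical counterpart based on $n$ independent copies of $\zeta$. Then $\big(\sqrt n(F_{n,\theta}-F_\theta)\big)_{\theta\in\Theta}$ converges weakly in $\cC(\Theta,L^1(\RR))$ if and only if $\theta\mapsto\int\sqrt{F_\theta(1-F_\theta)}\,dz$ is finite and continuous.
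\end{corollary}

\begin{proof}
Put $X(\theta)=\one_{[\zeta(\theta),\infty[}-F_\theta$. Then $\|X(\theta)\|\le|\zeta(\theta)|+\EE|\zeta(\theta)|$, and the same inequality holds for the increments of $X$ and $\zeta$. So Proposition~\ref{Lr} applies.
\end{proof}

\section{Central limit theorems in arbitrary Banach spaces}\label{sec:general}

In this section $X$ and $S_n$ are as in Theorem~\ref{CLT}. For a centered random element $Y$ we write $S_n^Y$ for the normalized sum of $n$ independent copies. We fix $\alpha\in\,]0,(q-t)/p[$ and put $H=[X]_\alpha$, so that $\EE H^p<\infty$ by \eqref{KU}. For $b>0$ the truncated process $X^b=X\one_{\{H\le b\}}-\EE[X\one_{\{H\le b\}}]$ satisfies
\begin{equation}\label{trunc}
[X^b]_\alpha\le2b,\qquad\EE\,\big[S_n-S_n^{X^b}\big]_\alpha\le2\sqrt n\;\EE\big(H\one_{\{H>b\}}\big).
\end{equation}

We need Talagrand's concentration inequality (see \cite[Theorem~12.5]{BLM}). Let $Z=\sup_\phi|\phi(S_n^Y)|$, where $\phi$ runs through countably many continuous linear functionals with $|\phi(Y)|\le B$ and $\EE\phi(Y)^2\le\sigma^2$. Then
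$$
\PP\big(Z>2\EE Z+K(\sigma\sqrt x+Bx/\sqrt n)\big)\le e^{-x}\quad\text{for }x>0,
$$
with a universal constant $K$. For at most $N$ such suprema $Z_u$, where $N\ge3$, a union bound yields
\begin{equation}\label{Tal}
\EE\max_uZ_u\le2\max_u\EE Z_u+K\Big(\sigma\sqrt{\ln N}+\frac{B\ln N}{\sqrt n}\Big).
\end{equation}

\subsection{A necessary and sufficient condition}

Let $\Theta^2_\delta=\{(\theta,\vartheta)\mid d_\Theta(\theta,\vartheta)\le\delta\}$. Assume \eqref{T}, and let $U\subseteq\Theta_\delta^2$ be finite. The vectors $(S_n(\theta)-S_n(\vartheta))_{(\theta,\vartheta)\in U}$ are uniformly tight in $\cX^U$. So they converge weakly to a centered Gaussian vector $G_U$ with the same covariance, and $\EE\|G_U(u)\|\le\omega(\delta)$ for $u\in U$. Put
$$
\Gamma(\delta)=\sup\Big\{\EE\max_{u\in U}\|G_U(u)\|\ \Big|\ U\subseteq\Theta^2_\delta\text{ finite}\Big\}.
$$

\begin{lemma}\label{compare}
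If $p>2$ and \eqref{T} holds, then $\limsup_n\EE\,w(S_n,\delta)\le K(\omega(\delta)+\Gamma(\delta))$ for $\delta\in\,]0,1]$, with a universal constant $K$.
\end{lemma}

\begin{proof}
We may assume $\Gamma:=\Gamma(\delta)<\infty$. Take $b=n^{1/p}$. The last expression in \eqref{trunc} is at most $2n^{1/p-1/2}\EE H^p=o(1)$, and $[S_n^{X^b}]_\alpha\le2n$. Let $U\subseteq\Theta_\delta^2$ be an $n^{-2/\alpha}$-net of $\Theta_\delta^2$ for the maximum metric. By \eqref{entropy} we can choose it with at most $N$ points, where $N\ge3$ and $\ln N=O(\ln n)$. Put $Y(u)=X^b(\theta)-X^b(\vartheta)$ for $u=(\theta,\vartheta)\in U$. Then $\|Y(u)\|\le2b$, and
$$
\EE\,w(S_n,\delta)\le\EE\max_u\|S_n^Y(u)\|+o(1),\qquad\max_u\EE\|S_n^Y(u)\|\le\omega(\delta)+o(1).
$$
Moreover, $\EE\phi(Y)^2\le\EE\phi(G_U)^2=:|\phi|^2$ for every continuous linear functional $\phi$ on $\cX^U$. Since $b\ln N/\sqrt n\to0$, it suffices to prove
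\begin{equation}\label{goal}
\EE\max_u\|S_n^Y(u)\|\le2\max_u\EE\|S_n^Y(u)\|+KR,\quad\text{where }R=\Gamma+b\ln N/\sqrt n.
\end{equation}

Let $\mathcal B$ be a finite subset of the unit ball of $\cX^*$ containing $0$. Let $\Phi$ consist of the functionals $\phi_{u,y}(x)=\langle y,x(u)\rangle$, $u\in U$, $y\in\mathcal B$. The majorizing measure theorem \cite[Theorem~2.4.1]{Tal} provides sets $\Phi_j\subseteq\Phi$ of cardinality at most $2^{2^j}$, with $\Phi_0=\{0\}$, and maps $\pi_j\colon\Phi\to\Phi_j$ such that
\begin{equation}\label{MM}
\sum_{j\ge0}2^{j/2}|\phi-\pi_j\phi|\le K\Gamma\quad\text{for }\phi\in\Phi.
\end{equation}
Choose $k$ with $\ln N\le2^k\le2\ln N$. For $1\le j\le k$ there are at most $2^{2^{j+1}}$ differences $\chi=\pi_j\phi-\pi_{j-1}\phi$. By Bernstein's inequality each of them satisfies
$$
\PP\Big(|\chi(S_n^Y)|>Kx\big(2^{j/2}|\chi|+2^jb/\sqrt n\big)\Big)\le2\exp(-2^{j+2}x)\quad\text{for }x\ge1.
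$$
A union bound and \eqref{MM} give $\EE\max_\phi|(\pi_k\phi)(S_n^Y)|\le KR$.

Now let $Z_u=\max_{y\in\mathcal B}|(\phi_{u,y}-\pi_k\phi_{u,y})(S_n^Y)|$. Then $\EE Z_u\le\EE\|S_n^Y(u)\|+KR$. By \eqref{MM} we may apply \eqref{Tal} with $\sigma=K\Gamma/\sqrt{\ln N}$ and $B=4b$. Hence $\EE\max_\phi|\phi(S_n^Y)|$ is bounded by the right-hand side of \eqref{goal}. Letting $\mathcal B$ increase to a countable norming set proves \eqref{goal}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{CLT}(ii)]
Both conditions are clearly necessary. If $G$ is a centered Gaussian element of $\cC(\Theta,\cX)$ with the covariance of $X$, then $\Gamma(\delta)\le\EE\,w(G,\delta)\to0$. So \eqref{AA} follows from Lemmas \ref{marg} and~\ref{compare}.
\end{proof}

\subsection{The critical modulus}

Our counterexamples use the following embedding. Given finitely or infinitely many integers $m_k\ge1$, put $\delta_0=1$ and $\delta_k=\delta_{k-1}/(2m_k)$. The map $\theta\mapsto\sum_k2\theta_k\delta_k$ sends $\prod_k\{0,\dots,m_k-1\}$ onto a compact subset of $[0,1]$. Since $\sum_{l>k}2(m_l-1)\delta_l\le\delta_k$,
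\begin{equation}\label{sep}
\text{sequences that first differ in coordinate $k$ are mapped at least $\delta_k$ apart.}
\end{equation}
A function on a nonempty compact subset of $[0,1]$ will be \emph{extended} to $[0,1]$ affinely across the gaps and by constants on both ends. This operation is linear and preserves sup-norms and Lipschitz constants.

\begin{proof}[Proof of Theorem~\ref{tower}]
(i) Here $K$ may depend on $X$, $\Theta$ and $\alpha$. Put $\eta_j=T_j^{-\max(1,2/\alpha)}$. Let $\Theta_j$ be a minimal $\eta_j/3$-net of $\Theta$, and let $U_j$ be the set of pairs from $\Theta_j\cup\Theta_{j+1}$ at distance at most $\eta_j$. By \eqref{entropy}, $U_j$ has at most $e^{KT_j}$ elements, while $\eta_j^\alpha\le T_j^{-2}$. Use \eqref{trunc} with $b=\sqrt n$, for which the last expression there is at most $2\EE H^2$. Then apply \eqref{Tal} to the increments of $X^b$, with $\sigma^2=\eta_j^{2\alpha}\EE H^2$ and $B=2\sqrt n\,\eta_j^\alpha$. This gives
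$$
\EE\max_{(\theta,\vartheta)\in U_j}\|S_n(\theta)-S_n(\vartheta)\|\le2\omega(\eta_j)+K\eta_j^\alpha T_j\le2\omega(1/T_j)+K/T_j.
$$
Approximating each point by nearest points of $\Theta_l,\Theta_{l+1},\dots$ and using continuity of the paths, we obtain
$$
\sup_n\EE\,w(S_n,\eta_l/3)\le3\sum_{j\ge l}\big(2\omega(1/T_j)+K/T_j\big).
$$
The right-hand side tends to $0$ as $l\to\infty$, which proves \eqref{AA}.

(ii) We may assume $\psi\le1$. In the embedding above choose $m_k=2^{\delta_{k-1}^{-2}}$ for $k\ge1$, and identify $\KK=\prod_k\{0,\dots,m_k-1\}$ with its image in $[0,1]$. As $2x\,2^{x^2}\le2^{2^{2^x}}$ for $x\in\NN$, induction gives $1/\delta_k\le T_{3k}$. Hence $\sum_k\psi(\delta_k)=\infty$.

Let $\cX=\cC(\KK,\RR)$ and $c_k=\delta_{k-1}\psi(\delta_{k-1})$. With independent random signs $\eps_{k,v}$ define
$$
X(\theta)(z)=\sum_{k\ge1}c_k\,\eps_{k,z_k}\,\one\{z_l=\theta_l\text{ for all }l<k\},\qquad\theta,z\in\KK.
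$$
If $\theta$ and $\vartheta$ first differ in coordinate $j$, the terms with $k\le j$ coincide. Thus $\|X(\theta)-X(\vartheta)\|\le\sum_{k>j}c_k\le2\delta_j$, and $X$ is bounded and $2$-Lipschitz by \eqref{sep}.

The sum $S_n$ is given by the same formula, with $\eps_{k,v}$ replaced by normalized sums $\zeta_{k,v}$ of $n$ signs. These satisfy $\PP(|\zeta_{k,v}|>x)\le2e^{-x^2/2}$. By the choice of $m_k$ and a union bound, $\EE\sup_k\delta_{k-1}\max_v|\zeta_{k,v}|\le K$ for all $n$. Let $R_j(\theta)$ be the part of $S_n(\theta)$ with $k>j$. At any point $z$, at most one of its nonvanishing terms has $z_k\ne\theta_k$. Therefore
$$
\EE\|R_j(\theta)\|\le\sum_{k>j}c_k\,\EE|\zeta_{k,\theta_k}|+\EE\sup_{k>j}c_k\max_v|\zeta_{k,v}|\le K\psi(\delta_j).
$$
The first $j$ terms lie in a finite-dimensional space, so $(S_n(\theta))_n$ is uniformly tight by the approximation principle. By \eqref{sep} we also get $\EE\|S_n(\theta)-S_n(\vartheta)\|\le K\psi(|\theta-\vartheta|)$ on $\KK$. After extension to $[0,1]$ both statements remain true, the second with $3K$ in place of $K$ because $\psi$ is concave.

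On the other hand, $\|S_n\|_\infty\ge\sup_{\theta\in\KK}S_n(\theta)(\theta)=\sum_kc_k\max_v\zeta_{k,v}$. Each term has nonnegative mean, and $\EE\max_v\zeta_{k,v}\to\EE\max_{v\le m_k}\gamma_v\ge1/(K\delta_{k-1})$ as $n\to\infty$. Hence $\EE\|S_n\|_\infty\to\infty$. By \eqref{var}, $(S_n)$ is not uniformly tight. A small multiple of $X$ has all the required properties.
\end{proof}

\subsection{Gaussian decoupling and cotype 2}

For i.i.d.\ summands and $p>2$, only a special case of \eqref{dec} matters. We say that $\cX$ has the \emph{Gaussian decoupling property} if \eqref{dec} holds, with a fixed constant, in the following situation. The $\xi_k$ are standard Gaussian vectors in Euclidean spaces, and $h_k(\xi_1,\dots,\xi_k)=B_k\xi_k$, where the linear operator $B_k$ is a measurable function of $\xi_1,\dots,\xi_{k-1}$ with finitely many values. This property also passes to $\ell^1(\cX)$. See \cite{CG} for its relation to other forms of decoupling.

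\begin{proposition}\label{gdec}
(i) If $\cX$ has the Gaussian decoupling property and $p>2$, then $X$ satisfies the CLT if and only if \eqref{T} holds.

(ii) If $\cX$ lacks the Gaussian decoupling property, there is a bounded centered $\ell^1(\cX)$-valued process on $[0,1]$ with $1$-Lipschitz paths which satisfies \eqref{T} but not the CLT.
\end{proposition}

The proof is given in Section~\ref{sec:gdec}. For $p=2$ our results only place the corresponding class of spaces between the two decoupling classes. The next lemma uses a martingale on a tree, in the spirit of Garling's example in $c_0$ \cite{Garling}.

\begin{lemma}\label{EJ}
There are finite-dimensional Banach lattices $E_J$, $J\ge2$, in which
\begin{equation}\label{cot2}
\Big(\sum_i\|x_i\|^2\Big)^{1/2}\le\sqrt2\;\EE\Big\|\sum_i\eps_ix_i\Big\|
\end{equation}
holds for all finite sequences $(x_i)$, and whose Gaussian decoupling constants tend to infinity.
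\end{lemma}

\begin{proof}
Let $\mathcal T$ be the tree of words of length $1,\dots,J$ over the alphabet $\{1,\dots,J\}$. Let $\mathcal W$ be the convex set of weights $c\colon\mathcal T\to\,]0,\infty[$ whose sum along every branch is at most $1$. On $E_J=\RR^{\mathcal T}$ put
$$
\|x\|^2=\inf_{c\in\mathcal W}\sum_{s\in\mathcal T}x_s^2/c_s.
$$
This function is convex, because $x^2/c$ is jointly convex. It is also $2$-homogeneous, monotone in $|x|$ and at least $\sum_sx_s^2$. So $\|\cdot\|$ is a lattice norm. Clearly $\sum_i\|x_i\|^2\le\|(\sum_ix_i^2)^{1/2}\|^2$. Khintchine's inequality in each coordinate and Jensen's inequality give \eqref{cot2}.

Let $\xi_1,\dots,\xi_J$ be independent standard Gaussian vectors in $\RR^J$. Let $s_1$ be the empty word, and let $s_{k+1}=s_ki$, where $i$ maximizes $|\xi_{k,i}|$. Put $f=\sum_{k,i}\xi_{k,i}e_{s_ki}$ and $f'=\sum_{k,i}\xi'_{k,i}e_{s_ki}$. The Cauchy-Schwarz inequality along the branch $s_2,\dots,s_{J+1}$ gives $\|f\|\ge\sum_k\max_i|\xi_{k,i}|$. So $\EE\|f\|\ge J\sqrt{\ln J}/K$.

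To estimate $f'$, give weight $1/2$ to the words $s_ki\ne s_{k+1}$ and weight $1/(2J)$ to all others. A branch contains at most one word of the first kind, so this weight belongs to $\mathcal W$. It is independent of $(\xi_k')$, and hence $\EE\|f'\|^2\le2J(J-1)+2J^2\le4J^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{CLT}(iii)]
The $\ell^1$-sum $E$ of the spaces $E_J$ lacks the Gaussian decoupling property. By Minkowski's inequality, \eqref{cot2} passes to $\ell^1$-sums, so $\ell^1(E)$ has cotype~2. Apply Proposition~\ref{gdec}(ii) to $E$.
\end{proof}

\section{Proofs}\label{sec:proofs}

A space with the Gaussian decoupling property has finite cotype (compare \cite[Corollary~4]{CV}). Otherwise, by the Maurey-Pisier theorem, it would contain the spaces $\ell_\infty^n$ uniformly, and hence also the spaces $E_J$ of Lemma~\ref{EJ}. Consequently there are $\rho\in[2,\infty[$ and $K$, depending only on $\cX$, such that
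\begin{align}
\Big(\sum_l(\EE\|Z_l\|)^\rho\Big)^{1/\rho}&\le K\,\EE\Big\|\sum_lZ_l\Big\|&&\text{for independent symmetric }Z_l,\label{cot}\\
\EE\Big\|\sum_i\gamma_ix_i\Big\|&\le K\,\EE\Big\|\sum_i\eps_ix_i\Big\|&&\text{for }x_i\in\cX.\label{GR}
\end{align}
The first estimate is the cotype inequality applied conditionally, combined with the inequalities of Kahane and Jensen. For the second see \cite[Section~9.2]{LT}.

\subsection{Proof of Lemma~\ref{key}}

In this subsection $K$ depends only on $\cX$ and $a$. Taking common refinements in \eqref{U}, we obtain nested partitions $\cP_k$ of $U$ with $\cP_0=\{U\}$. Each cell of $\cP_k$ has diameter at most $4^{-k}$ and contains at most $e^{a(k+1)}$ cells of $\cP_{k+1}$, its \emph{children}. We fix a point in every cell and call it the \emph{center}. Let $J\ge1$ be so large that $\cP_J$ consists of singletons.

The first step treats Gaussian multipliers with deterministic coefficients.

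\begin{lemma}\label{gauss}
Let $\cX$ have the Gaussian decoupling property. Let $g$ be a standard Gaussian vector in $\RR^n$, and let $A_u\colon\RR^n\to\cX$, $u\in U$, be linear with $\|A_u-A_v\|\le B\,d_U(u,v)$ in operator norm. Then, with $m=\max_u\EE\|A_ug\|$,
$$
\EE\max_u\|A_ug\|\le K(m+B).
$$
\end{lemma}

\begin{proof}
Increasing $J$ and adding coordinates on which all $A_u$ vanish, we may assume $n=2^{J+1}-1$. Put $I_k=\{2^k,\dots,2^{k+1}-1\}$ for $0\le k\le J$, and $F_Q=\max_{u\in Q}\|A_ug\|$ for $Q\subseteq U$.

We construct random cells $Q_k\in\cP_k$ with centers $\tau_k$, and a random orthonormal basis $(e_i)$. Start with $Q_0=U$. Given $Q_k$, choose successively for $i\in I_k$ a unit vector $e_i$, orthogonal to $e_1,\dots,e_{i-1}$, which maximizes $\|A_{\tau_k}e_i\|$. Put $g_i=\langle g,e_i\rangle$ and $\cF_k=\sigma(g_i\mid i<2^{k+1})$. If $k<J$, let $Q_{k+1}$ be a child $Q$ of $Q_k$ which maximizes $\EE[F_Q\mid\cF_k]$. Ties are broken by fixed rules.

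The cell $Q_{k+1}$ and the vectors $e_i$, $i\in I_{k+1}$, are $\cF_k$-measurable and take finitely many values. Let $H_k$ be the orthogonal complement of $\{e_i\mid i<2^{k+1}\}$. By induction and rotation invariance, the $g_i$ are independent standard normal variables and, given $\cF_k$, the projection of $g$ onto $H_k$ is standard Gaussian in $H_k$.

Let $k<J$. By construction, $\|A_{\tau_k}e_i\|\ge\|A_{\tau_k}|_{H_k}\|$ for each of the $2^k$ indices $i\in I_k$. By \eqref{cot}, $(\sum_i\|A_ux_i\|^\rho)^{1/\rho}\le Km$ for every $u$ and every orthonormal system $(x_i)$. Hence
$$
\|A_u|_{H_k}\|\le Km2^{-k/\rho}+B4^{-k}=:\sigma_k\quad\text{for }u\in Q_k.
$$
Given $\cF_k$, the variables $F_Q$ for the children $Q$ of $Q_k$ are thus $\sigma_k$-Lipschitz functions of a standard Gaussian vector. Gaussian concentration \cite[Theorem~5.5]{BLM} and the choice of $Q_{k+1}$ give
$$
\EE[F_{Q_k}\mid\cF_k]\le\EE[F_{Q_{k+1}}\mid\cF_k]+\sigma_k\sqrt{2a(k+1)}.
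$$
Taking expectations and summing over $k$, we obtain $\EE F_U\le\EE\|A_\tau g\|+K(m+B)$, where $\tau=\tau_J$.

Let $(g_i')$ be an independent copy of $(g_i)$. Then $g'=\sum_ig_i'e_i$ is a standard Gaussian vector independent of $g$, so $\EE\|A_\tau g'\|\le m$. Put
$$
f=\sum_{k=0}^J\sum_{i\in I_k}g_iA_{\tau_k}e_i,\qquad f'=\sum_{k=0}^J\sum_{i\in I_k}g_i'A_{\tau_k}e_i.
$$
Since $\tau\in Q_k$ for all $k$, both $\EE\|A_\tau g-f\|$ and $\EE\|A_\tau g'-f'\|$ are at most $\sum_kB4^{-k}2^{k/2}\le2B$. Gaussian decoupling with $\xi_k=(g_i)_{i\in I_k}$ gives $\EE\|f\|\le D\,\EE\|f'\|$. Therefore $\EE\|A_\tau g\|\le2B+D(m+2B)$.
\end{proof}

The second step removes the randomness of the coefficients. For a finite family $\pi=(x_i)$ in $\cX^U$, a point $u\in U$ and a set $Q\subseteq U$ put
$$
\ell_u(\pi)=\EE\Big\|\sum_i\gamma_ix_i(u)\Big\|,\qquad\ell_Q(\pi)=\max_{u\in Q}\ell_u(\pi).
$$
When $\pi$ is random, the expectation here refers to the $\gamma_i$ only. These functionals are seminorms in $(x_i)$. They are not changed by reordering the family or by adding zeros, and they do not increase when members are deleted.

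\begin{lemma}\label{poisson}
Let $\cX$ have the decoupling property. Let $\mathbf Y=(Y_1,\dots,Y_n)$ consist of independent random elements of $\cX^U$, and put $V^2=\sum_i\EE\Lambda(Y_i)^2$. Then
$$
\EE\,\ell_U(\mathbf Y)\le K\big(\max_u\EE\,\ell_u(\mathbf Y)+V\big).
$$
\end{lemma}

\begin{proof}
By homogeneity we may assume $V=1$.

\emph{Step 1: Poissonization.} Let $Y_{ij}$ be copies of $Y_i$ and let $\kappa_i$ be Poisson variables of mean $1$, all independent. The family $\Pi=(Y_{ij})_{i\le n,\,j\le\kappa_i}$ is a Poisson point process on $\cX^U$, whose intensity is the sum of the laws of the $Y_i$. We claim that
\begin{equation}\label{pois}
\EE\,\ell_U(\mathbf Y)\le2\,\EE\,\ell_U(\Pi),\qquad\EE\,\ell_u(\Pi)\le K\,\EE\,\ell_u(\mathbf Y)\quad\text{for }u\in U.
\end{equation}
For the first inequality, note that $\ell_U(\Pi)\ge\ell_U((\one_{\{\kappa_i\ge1\}}Y_{i1})_i)$ and $\PP(\kappa_i\ge1)\ge1/2$, and apply Jensen's inequality in $(\kappa_i)$.

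The second is a form of the accompanying laws theorem in finite cotype \cite{AGMZ}. Color the members of a fixed family $\pi$ independently and uniformly with $m$ colors. By \eqref{cot} and H\"older's inequality, the average of $\ell_u$ over the $m$ color classes is at most $Km^{-1/\rho}\ell_u(\pi)$. So keeping each member independently with probability at most $1/m$ leaves a family whose expected $\ell_u$ is at most $Km^{-1/\rho}\ell_u(\pi)$. Since $\PP(\kappa_i\ge j)\le1/j!$,
$$
\EE\,\ell_u(\Pi)\le\sum_{j\ge1}\EE\,\ell_u\big((\one_{\{\kappa_i\ge j\}}Y_{ij})_i\big)\le K\sum_{j\ge1}(j!)^{-1/\rho}\,\EE\,\ell_u(\mathbf Y).
$$

\emph{Step 2: Concentration.} Let $\pi^{(i)}$ be the family $\pi$ with $x_i$ deleted. Then
\begin{equation}\label{self}
0\le\ell_Q(\pi)-\ell_Q(\pi^{(i)})\le\Lambda(x_i),\qquad\sum_i\big(\ell_Q(\pi)-\ell_Q(\pi^{(i)})\big)\le\ell_Q(\pi).
\end{equation}
To see the last inequality, choose a linear form $c\mapsto\sum_iy_ic_i$ which is dominated by the seminorm $c\mapsto\ell_Q((c_ix_i)_i)$ and agrees with it at $c=(1,\dots,1)$. The $i$-th difference is then at most $y_i$, and $\sum_iy_i=\ell_Q(\pi)$.

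Let $\pi_0$ be a fixed family, and let $\Xi$ consist of finitely many independent random points of $\{\Lambda\le b\}$. By \eqref{self}, $Z=\ell_Q(\pi_0\cup\Xi)/b$ is a self-bounding function of these points. So \cite[Theorem~6.12]{BLM} gives
$$
\ln\EE e^{\lambda Z}\le(e^\lambda-1)\EE Z\quad\text{for }\lambda>0.
$$
This remains true when $\Xi$ is a Poisson process with finite intensity $\mu$ carried by $\{\Lambda\le b\}$. Indeed, take $m$ independent points with law $\mu/m$ plus the complementary mass at $0$. After deleting zeros they converge to $\Xi$ in total variation as $m\to\infty$. The means of $Z$ converge too, since $Z$ is at most a constant plus the number of nonzero points.

Consider $N$ sets $Q$ and $\lambda\in\,]0,1]$. Bounding a maximum of exponentials by their sum, and using Jensen's inequality and $e^\lambda-1\le\lambda+\lambda^2$, we get
\begin{equation}\label{maxP}
\EE\max_Q\ell_Q(\pi_0\cup\Xi)\le(1+\lambda)\max_Q\EE\,\ell_Q(\pi_0\cup\Xi)+\frac{b\ln N}\lambda.
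\end{equation}

\emph{Step 3: Choice of the index.} Split $\Pi$ into layers. Let $\Pi_0$ contain the points with $\Lambda>1$, let $\Pi_k$ contain those with $2^{-k}<\Lambda\le2^{1-k}$ for $0<k<J$, and let $\Pi_J$ contain the rest. The layers are independent Poisson processes. Put $\cF_k=\sigma(\Pi_0,\dots,\Pi_k)$ and $Q_0=U$. For $k<J$ let $Q_{k+1}$ be a child $Q$ of $Q_k$ which maximizes $\EE[\ell_Q(\Pi)\mid\cF_k]$. Applying \eqref{maxP} conditionally on $\cF_k$, with $b=2^{-k}$ and $\lambda=2^{-k/2}$, we obtain
$$
\EE\,\ell_{Q_k}(\Pi)\le(1+2^{-k/2})\,\EE\,\ell_{Q_{k+1}}(\Pi)+a(k+1)2^{-k/2}.
$$
Let $\tau_k$ be the center of $Q_k$ and $\tau=\tau_J$. Since $\prod_k(1+2^{-k/2})<\infty$, iteration gives
\begin{equation}\label{sel}
\EE\,\ell_U(\Pi)\le K\big(\EE\,\ell_\tau(\Pi)+1\big).
\end{equation}

\emph{Step 4: Decoupling.} Attach independent standard normal marks $\gamma_x$ to the points $x$ of $\Pi$, and put $W_k(u)=\sum_{x\in\Pi_k}\gamma_x\,x(u)$. As $\tau$ does not depend on the marks, $\EE\,\ell_\tau(\Pi)=\EE\|\sum_kW_k(\tau)\|$. Define $W_k'$ in the same way from an independent copy of the marked process. Then $\EE\|\sum_kW_k'(\tau)\|\le\max_u\EE\,\ell_u(\Pi)$. For $k<J$,
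$$
\EE\|W_k(\tau)-W_k(\tau_k)\|\le4^{-k}\,\EE\sum_{x\in\Pi_k}\Lambda(x)\le2^{-k}\,\EE\sum_{x\in\Pi}\Lambda(x)^2=2^{-k}.
$$
The same bound holds for $W_k'$, and for $k=J$ the differences vanish. Each $\tau_k$ is a function of the layers preceding $\Pi_k$, and $W_k(u)$ is centered for fixed $u$. So \eqref{dec} applies with the marked layers as the variables $\xi_k$, and gives
$$
\EE\,\ell_\tau(\Pi)\le2+D\,\EE\Big\|\sum_kW_k'(\tau_k)\Big\|\le2+D\big(2+\max_u\EE\,\ell_u(\Pi)\big).
$$
Together with \eqref{pois} and \eqref{sel}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{key}]
Keep the notation $\mathbf Y$ and $V$. By symmetrization,
$$
\EE\max_u\Big\|\sum_iY_i(u)\Big\|\le\sqrt{2\pi}\;\EE\max_u\Big\|\sum_i\gamma_iY_i(u)\Big\|.
$$
Given $\mathbf Y$, the operators $A_uc=\sum_ic_iY_i(u)$ satisfy the assumption of Lemma~\ref{gauss} with $B^2=\sum_i\Lambda(Y_i)^2$. So the right-hand side is at most $K(\EE\,\ell_U(\mathbf Y)+V)$. By Lemma~\ref{poisson} this is at most $K(\max_u\EE\,\ell_u(\mathbf Y)+V)$. Finally, \eqref{GR} and the centering of the $Y_i$ give
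$$
\EE\,\ell_u(\mathbf Y)\le K\,\EE\Big\|\sum_i\eps_iY_i(u)\Big\|\le2K\,\EE\Big\|\sum_iY_i(u)\Big\|,
$$
which completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{sec:main}

\begin{proof}[Proof of part (i)]
After rescaling we may assume $\Delta(\Theta)=1$ and $\delta\le1$. Choose $\alpha\in\,]\beta,(q-t)/p[$ with $\alpha-\beta\le1$. Equip a finite set $U\subseteq\Theta^2_\delta$ with the metric
$$
d_U\big((\theta,\vartheta),(\theta',\vartheta')\big)=\max\{d_\Theta(\theta,\theta'),d_\Theta(\vartheta,\vartheta')\}^{\alpha-\beta}.
$$
By \eqref{entropy}, condition \eqref{U} holds with a constant $a$ that does not depend on $U$ or $\delta$. Put $Y_i(\theta,\vartheta)=X_i(\theta)-X_i(\vartheta)$. Then $\|Y_i(u)\|\le\delta^\alpha[X_i]_\alpha$. If $d_U(u,u')=s^{\alpha-\beta}$, then
$$
\|Y_i(u)-Y_i(u')\|\le2[X_i]_\alpha\min(\delta,s)^\alpha\le2[X_i]_\alpha\,\delta^\beta\,d_U(u,u').
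$$
Thus
\begin{equation}\label{pairs}
\Lambda(Y_i)\le2\delta^\beta[X_i]_\alpha.
\end{equation}
Since $p\ge2$, \eqref{KU} gives $\EE\Lambda(Y_i)^2\le K\delta^{2\beta}M_i^2$. Apply Lemma~\ref{key}, and let $U$ increase to a countable dense subset of $\Theta_\delta^2$.
\end{proof}

For part (ii) we build a process whose supremum behaves like a given martingale, while its marginals are no larger than the decoupled martingale.

\medskip\noindent
\textbf{The tree construction.} Let $\xi_1,\dots,\xi_J$ be independent. Let $s_k=s_k(\xi_1,\dots,\xi_{k-1})$ take values in a finite set $\Sigma_k$. For $s\in\Sigma_k$ let $h_k(s,\xi_k)$ be a centered, square integrable random element of $\cX$. Put
$$
f=\sum_kh_k(s_k,\xi_k),\qquad f'=\sum_kh_k(s_k,\xi_k'),
$$
and fix $\eta>0$.

For integers $n_1,\dots,n_J\ge4$ consider the tree with levels $\cV_k=\prod_{l\le k}\{1,\dots,n_l\}$, $0\le k\le J$. Write $N_k$ for the cardinality of $\cV_k$, $v^-$ for the parent of a vertex $v$, and $[v]$ for the set of leaves descending from $v$. The space $L^1(\cV_J;\cX)$, taken with the uniform probability on $\cV_J$, embeds isometrically into $\ell^1(\cX)$.

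A parameter is a sequence $\theta=(\theta_1,\dots,\theta_J)$ of maps $\theta_k\colon\cV_{k-1}\to\Sigma_k$. We embed the parameters into $[0,1]$ as in \eqref{sep}, with $m_k=\operatorname{card}(\Sigma_k)^{N_{k-1}}$. The point is that $\delta_k$ depends only on $n_1,\dots,n_{k-1}$. Hence we can choose the $n_k$ successively, with $n_1$ as large as we please, so that
\begin{equation}\label{small}
\sum_{k=1}^J\frac1{\delta_k\sqrt{N_k}}\le\eta.
\end{equation}
Attach to each $v\in\cV_k$, $k\ge1$, a copy $\xi_v$ of $\xi_k$, all independent, and put
\begin{equation}\label{Zv}
Z_v(\theta)=h_k\big(\theta_k(v^-),\xi_v\big)\one_{[v]}\in L^1(\cV_J;\cX),\qquad S=\sum_vZ_v,\qquad\mu(\theta)=\EE\|S(\theta)\|.
\end{equation}

Define a random parameter $\tau$ by letting $\tau_k(v)$, for $v\in\cV_{k-1}$, be the value of $s_k$ at the variables attached to the path from the root to $v$. At each leaf, $S(\tau)$ is then a copy of $f$. So $\|S(\tau)\|$ is an average over the leaves of copies of $\|f\|$. Likewise, $\mu(\tau)$ is an average over the leaves of copies of $\EE[\,\|f'\|\mid\xi_1,\dots,\xi_J]$. In both averages the contributions of the $n_1$ subtrees rooted in $\cV_1$ are independent. The two variances are therefore at most $\EE\|f\|^2/n_1$ and $\EE\|f'\|^2/n_1$, whatever $n_2,\dots,n_J$ are. So for large $n_1$, with probability at least $1/2$,
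$$
\|S(\tau)\|\ge\EE\|f\|-\eta\quad\text{and}\quad\tau\in\Theta_*:=\{\theta\mid\mu(\theta)\le\EE\|f'\|+\eta\}.
$$
Restrict all the processes to the deterministic set $\Theta_*$, and extend them to $[0,1]$. Then
\begin{equation}\label{tree}
\sup_{\theta\in[0,1]}\EE\|S(\theta)\|\le\EE\|f'\|+\eta,\qquad\PP\big(\|S\|_\infty\ge\EE\|f\|-\eta\big)\ge1/2.
\end{equation}

\begin{proof}[Proof of part (ii)]
If \eqref{dec} fails for every $D$, it already fails for variables $\xi_k$ with finitely many values. Indeed, take finite $\sigma$-algebras increasing to the $\sigma(\xi_k)$, and replace the $h_k$ by their conditional expectations with respect to the products of these. This preserves the centering, and both sides of \eqref{dec} converge.

Fix $n$. Taking $s_k=(\xi_1,\dots,\xi_{k-1})$ and rescaling, we find data for the tree construction with $\EE\|f\|=n+1$, $\EE\|f'\|\le1/n$, and $\|h_k\|\le B$ for some $B<\infty$. The processes $Z_v$ are independent and centered. For $v\in\cV_k$, the value $Z_v(\theta)$ depends only on $\theta_k$ and has norm at most $B/N_k$. By \eqref{sep}, $Z_v$ is Lipschitz with constant $M_v=2B/(N_k\delta_k)$. So \eqref{small} gives $\sum_vM_v^2\le4B^2\eta^2$. With $\eta=1/(n(B+1))$, the assertion follows from \eqref{tree}.
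\end{proof}

\subsection{Proof of Proposition~\ref{gdec}}\label{sec:gdec}

\begin{proof}[Proof of part (i)]
Assume \eqref{T}, and fix $\beta\in\,]0,(q-t)/p[$. Take $\delta$, $\alpha$ and $(U,d_U)$ as in the proof of Theorem~\ref{main}(i), and put $Y(\theta,\vartheta)=X(\theta)-X(\vartheta)$. The Gaussian vector $G_U$ has the law of an $L^1$-convergent series $\sum_i\gamma_ix_i$ with $x_i\in\cX^U$. Each partial sum has the form $(A_ug)_{u\in U}$, where $\EE\|A_ug\|\le\omega(\delta)$ and
$$
\|A_u-A_v\|^2\le\sup_{\|y\|\le1}\EE\langle y,Y(u)-Y(v)\rangle^2\le\EE\Lambda(Y)^2\;d_U(u,v)^2.
$$
Lemma~\ref{gauss}, \eqref{pairs} and \eqref{KU} yield $\Gamma(\delta)\le K(\omega(\delta)+M\delta^\beta)$. Now \eqref{AA} follows from Lemmas \ref{marg} and~\ref{compare}.
\end{proof}

\begin{proof}[Proof of part (ii)]
Fix $j\in\NN$. By assumption there are data for the tree construction in which the $\xi_k$ are standard Gaussian vectors, the maps $h_k(s,\cdot)$ are linear, $\EE\|f\|\ge j+1$ and $\EE\|f'\|\le2^{-j}/14$. The process $S$ in \eqref{Zv} is now Gaussian, and we call it $G^j$.

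Let $v_k$ be uniformly distributed on $\cV_k$, and let $\boldsymbol\eps_k$ be a vector of random signs of the same dimension as $\xi_k$, all independent. Define $X^j$ in the same way as $S$, but with $\xi_v$ replaced by $\sqrt{N_k}\,\one_{\{v=v_k\}}\boldsymbol\eps_k$ for $v\in\cV_k$. This replacement preserves all means and covariances. Since $X^j$ lies in a finite-dimensional space of functions, its normalized sums $S_n^j$ converge weakly to $G^j$.

Let $B$ be the maximum of $\|h_k(s,x)\|$ over all $k$, all $s\in\Sigma_k$ and all sign vectors $x$. Level $k$ contributes to $X^j(\theta)$ a vector of norm at most $B/\sqrt{N_k}$, which depends on $\theta$ only through $\theta_k$. By \eqref{sep} and \eqref{small}, the sup-norm and the Lipschitz constant of $X^j$ are at most $2B\eta$.

Next we show that
\begin{equation}\label{seven}
\EE\|S_n^j(\theta)\|\le7\,\EE\|G^j(\theta)\|\quad\text{for }n\in\NN,\ \theta\in\Theta_*.
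\end{equation}
Fix a leaf $z$. Let $b_k$ be the number of the $n$ copies of $v_k$ that equal the ancestor of $z$ at level $k$, and put $R_k=\sqrt{N_kb_k/n}$. Condition on the copies of the $v_k$, replace the signs by normal variables, and use the contraction principle \cite[Section~4.2]{LT}. This gives
$$
\EE\|S_n^j(\theta)(z)\|\le\sqrt{\pi/2}\;\EE\big[\max_kR_k\big]\;\EE\|G^j(\theta)(z)\|.
$$
The variable $b_k$ is binomial with parameters $n$ and $1/N_k$. Hence $\EE(R_k-1)^+\le\EE|R_k^2-1|\le\sqrt{N_k/n}$. Since $\sqrt{b_k}\le b_k$, we also have $\EE R_k\le\sqrt{n/N_k}$. As $N_{k+1}\ge4N_k$,
$$
\EE\max_kR_k\le1+\sum_k\min\big(\sqrt{N_k/n},\sqrt{n/N_k}\big)\le5.
$$
Averaging over $z$ proves \eqref{seven}.

Choose $\eta=2^{-j}/(14+2B)$. Then the sup-norm and the Lipschitz constant of $X^j$ are at most $2^{-j}$. By \eqref{tree}, \eqref{seven} and convexity of the norm,
$$
\sup_n\sup_{\theta\in[0,1]}\EE\|S_n^j(\theta)\|\le2^{-j},\qquad\liminf_{n\to\infty}\PP(\|S_n^j\|_\infty>j)\ge1/2.
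$$
Finally, take the $X^j$ independent, place them on disjoint sets of coordinates of $\ell^1(\cX)$, and put $X=\sum_{j\ge1}X^j$. This process is bounded and centered, and its paths are $1$-Lipschitz. For every $j$, the family $\{S_n(\theta)\}$ is within $L^1$-distance $2^{-j}$ of an $L^1$-bounded family in a finite-dimensional space. So \eqref{T} holds by the approximation principle. But $\liminf_n\PP(\|S_n\|_\infty>j)\ge1/2$ for all $j$, so the CLT fails.
\end{proof}

\end{document}
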